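# The optimal rate exponent of the modified forward reflected backward splitting algorithm with oscillating parameters

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the modified forward reflected backward splitting algorithm of Guan and Song, with stepsizes $t_n$ and reflection parameters $\lambda_n$, for solvable convex problems whose smooth part has an $L$-Lipschitz gradient. The duality mapping of the Banach space is assumed to be strongly monotone and cocoercive. If $0\le a\le L(\lambda_n-t_n)\le b$ and $\sum t_n=\infty$, we prove that the objective error is $O((t_0+\dots+t_{n-1})^{-\alpha})$, where $1/\alpha=\sqrt{(1+a)(1+b)}-\sqrt{ab}$. For $a<b$, infinite-dimensional examples show that no larger exponent is valid over this class of spaces. We also show that the $O(1/n)$ estimate stated by Guan and Song without a boundedness assumption fails, with a constant stepsize and two alternating reflection parameters, in spaces arbitrarily close to Hilbert space. In Hilbert space itself, for bounded stepsizes, that estimate is true and improves to $o(1/n)$.

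**Keywords:** convergence rate; lower bound; forward reflected backward splitting; duality mapping; Banach spaces

**Mathematics Subject Classification:** 65K05, 90C25, 46B03

## 1. Introduction

Throughout, $X$ is a real Banach space which is reflexive, strictly convex and smooth, and $J:X\to X^*$ is its duality mapping. We are concerned with the problem

$$\min_{x\in X}\Phi(x):=f(x)+g(x)\tag{1.1}$$

under the following standing assumptions:

- $f$ is a proper lower semicontinuous convex function on $X$.
- $g$ is a differentiable convex function on $X$ whose gradient is $L$-Lipschitz, where $L>0$.
- $\Phi$ attains its minimum $\Phi^*$. We write $\mathrm{Sol}(P)$ for the set of minimizers.

In Hilbert space, the classical method for (1.1) is forward-backward splitting. Bredies [1] carried it over to Banach spaces. In 2020, Malitsky and Tam [2] added to the forward step a reflection term, which is a multiple of $\nabla g(x_n)-\nabla g(x_{n-1})$. In 2023, Guan and Song [3] proposed the implicit variant

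$$J(x_n)-t_n\nabla g(x_n)-\lambda_n\big(\nabla g(x_{n+1})-\nabla g(x_n)\big)\in J(x_{n+1})+t_n\partial f(x_{n+1}).\tag{1.2}$$

Most of their rates concern spaces in which, for some $c>0$,

$$\langle J(x)-J(y),x-y\rangle\ge c\max\{\|J(x)-J(y)\|^2,\|x-y\|^2\},\quad\forall x,y\in X.\tag{1.3}$$

This holds in every 2-uniformly convex and 2-uniformly smooth space. Necessarily $c\le1$, and Hilbert spaces have $c=1$. Put $T_n=\sum_{i<n}t_i$. Under (1.3) and $L|t_n-\lambda_n|\le\eta<c$, Proposition 3.7 of [3] states that

$$\Phi(x_n)-\Phi^*=O(T_n^{-1/2}),\qquad\text{and}\qquad\Phi(x_n)-\Phi^*=O(1/n)\ \text{ if }\inf_nt_n>0.\tag{1.4}$$

This statement lets $\lambda_n$ oscillate freely. Its proof, however, uses a bound on $\|x_n\|$ (see [3, (3.20)]) which is neither assumed nor derived.

The general theory does not supply that bound. Scheme (1.2) is a forward-backward method with the variable Bregman kernel $k_n=\frac12\|\cdot\|^2+\lambda_ng$. In [4], Bùi and Combettes analysed such methods when the Bregman distances satisfy

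$$D_{k_{n+1}}\le(1+\eta_n)D_{k_n},\qquad\sum_n\eta_n<\infty .$$

Related summability conditions are used for variable metrics in [5, 6]. They fail in general when $\lambda_n$ oscillates. For $f=0$ in Hilbert space, (1.2) is also a discretization of the regularized Newton dynamics of Attouch and Svaiter [7], whose convergence theorem restricts how fast the regularization parameter may decrease.

Our goal is to find the true rate when only the range of $\lambda_n-t_n$ is prescribed. For $0\le a\le b$ let

$$\alpha(a,b)=\frac1{\sqrt{(1+a)(1+b)}-\sqrt{ab}}.\tag{1.5}$$

Assuming (1.3), $\sum t_n=\infty$ and $\sup_nL(t_n-\lambda_n)<c$, we prove the following.

1. If $a\le L\max\{\lambda_n-t_n,0\}\le b$, the error is $O(T_n^{-\alpha(a,b)})$ (Proposition 3.2). In particular, the first estimate in (1.4) holds with an exponent larger than $1/\sqrt2$.
2. For $a<b$, no larger exponent is valid for all spaces satisfying (1.3) with some $c>0$, even for constant stepsizes and periodic $\lambda_n$ (Proposition 3.4).
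3. Fix $c<1$ and periodic parameters. The rate $O(1/n)$ holds for all problems in all spaces with this constant if and only if $\lambda_{n+1}-\lambda_n\le t_{n+1}$ for every $n$ (Proposition 3.5). Hence the second estimate in (1.4) is false for every $c<1$.
4. In Hilbert space, for bounded stepsizes and a parameter range containing that of (1.4), the iterates converge weakly and the error is $o(1/T_n)$ (Proposition 3.6).

Our examples run along a curve of translated Gaussians. Bauschke and Tung [8] used such a curve to construct firmly nonexpansive iterations that converge only weakly. The norm is built by a homogeneous version of the smooth convex interpolation of Taylor, Hendrickx and Glineur [9].

## 2. Mathematical toolbox

We write $\Delta y_n=y_{n+1}-y_n$. The notation $y_n\asymp z_n$ means that $y_n/z_n$ stays between two positive constants for large $n$. The letter $C$ denotes positive constants which may change from line to line. Standard facts on projections, proximity operators and Moreau envelopes in Hilbert space can be found in [10].

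For a differentiable convex function $k$, let $D_k(y,x)=k(y)-k(x)-\langle\nabla k(x),y-x\rangle\ge0$. The three-point identity gives

$$\langle\nabla k(y)-\nabla k(x),x-z\rangle\le D_k(z,y)-D_k(z,x)\le\langle\nabla k(y)-\nabla k(x),y-z\rangle.\tag{2.1}$$

For $h=\frac12\|\cdot\|^2$ we have $\nabla h=J$ and

$$2D_h(y,x)=\|y\|^2-2\langle J(x),y\rangle+\|x\|^2\ge(\|x\|-\|y\|)^2.\tag{2.2}$$

In particular, $\langle J(x)-J(y),x-y\rangle\ge(\|x\|-\|y\|)^2$. The first two lemmas are standard.

**Lemma 2.1.** *For $x,y\in X$ and $\bar x\in\mathrm{Sol}(P)$,*

$$\|\nabla g(x)-\nabla g(y)\|^2\le L\langle\nabla g(x)-\nabla g(y),x-y\rangle,\qquad\|\nabla g(x)-\nabla g(\bar x)\|^2\le2L(\Phi(x)-\Phi^*).$$

*Proof.* The descent lemma, applied at $x$ to the nonnegative function $D_g(\cdot,y)$, gives $\|\nabla g(x)-\nabla g(y)\|^2\le2LD_g(x,y)$. Symmetrizing yields the first inequality. The second follows because $-\nabla g(\bar x)\in\partial f(\bar x)$ implies $D_g(x,\bar x)\le\Phi(x)-\Phi^*$. □

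**Lemma 2.2.** *If $\{\varphi_n\}$ is nonnegative and nonincreasing, $\sum t_n=\infty$ and $\sum t_n\varphi_{n+1}<\infty$, then $T_n\varphi_n\to0$.*

*Proof.* We have $\varphi_n\to0$, and $(T_n-T_j)\varphi_n\le\sum_{i\ge j}t_i\varphi_{i+1}$ for $n>j$. Let $n\to\infty$ and then $j\to\infty$. □

The exponent (1.5) comes from the next inequality. Its equality cases will produce the lower bound.

**Lemma 2.3.** *Let $0\le a\le b$, $m=\sqrt{ab}$ and $1+2\rho=1/\alpha(a,b)$. Then $\rho\ge0$, with $\rho>0$ if $a<b$, and*

$$-(A+mB)(A+sB)\le\rho(A^2+sB^2),\quad\forall A,B\in\mathbb R,\ s\in[a,b].\tag{2.3}$$

*If $0<a<b$, then for $s_+=b$ and $s_-=a$ equality holds at pairs $(A_\pm,B_\pm)$ such that*

$$A_\pm+s_\pm B_\pm=-1,\qquad B_+<0<A_+,\qquad A_-<0<B_-.\tag{2.4}$$

*Proof.* The sign of $\rho$ follows from the Cauchy–Schwarz inequality. The right side of (2.3) minus the left side is

$$(1+\rho)A^2+(m+s)AB+s(m+\rho)B^2.$$

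Since $4(1+\rho)(m+\rho)=(1+2\rho+m)^2-(1-m)^2=a+b+2m$, the discriminant of this form is $(s-a)(s-b)\le0$. This proves (2.3).

Let $0<a<b$. From $\sqrt{(1+a)(1+b)}<(1+a)\sqrt{b/a}$ we get $(1+2\rho)a<m$, and clearly $m<(1+2\rho)b$. For $s=s_\pm$ the form vanishes at

$$(A,B)=\frac{\big(-(m+s),\,2(1+\rho)\big)}{m-(1+2\rho)s},$$

and these pairs satisfy (2.4). □

The last two lemmas serve to construct a norm with prescribed values of the duality mapping.

**Lemma 2.4.** *Let $(H,|\cdot|)$ be a Hilbert space, $\mathcal N$ a continuous seminorm on $H$, and $0<\varepsilon<1$. Then*

$$\|x\|^2=\varepsilon|x|^2+\min_{z\in H}\{\mathcal N(z)^2+(\varepsilon^{-1}-\varepsilon)|x-z|^2\}\tag{2.5}$$

*defines a smooth, strictly convex norm with $\varepsilon|x|^2\le\|x\|^2\le\varepsilon^{-1}|x|^2$, for which (1.3) holds with $c=\varepsilon^2$. Identifying the dual space with $H$, we have*

$$p-\varepsilon x\in\partial\big(\tfrac12\mathcal N^2\big)\Big(\frac{x-\varepsilon p}{1-\varepsilon^2}\Big)\ \Longrightarrow\ J(x)=p.$$

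*Proof.* The minimum in (2.5) is $2k(x)$, where $k$ is a Moreau envelope of $\frac12\mathcal N^2$. Thus $k$ is convex, even and 2-homogeneous, and $\nabla k$ is $(\varepsilon^{-1}-\varepsilon)$-Lipschitz. So (2.5) is the square of a smooth, strictly convex norm with the stated bounds, and the dual norm obeys the same bounds.

With respect to $|\cdot|$, the gradient $J=\varepsilon I+\nabla k$ is $\varepsilon$-strongly monotone and $\varepsilon^{-1}$-Lipschitz, hence $\varepsilon$-cocoercive. This gives (1.3) with $c=\varepsilon^2$.

Finally, $z=(x-\varepsilon p)/(1-\varepsilon^2)$ satisfies $(\varepsilon^{-1}-\varepsilon)(x-z)=p-\varepsilon x$. The assumed inclusion therefore says that $z$ attains the minimum in (2.5), and then $\nabla k(x)=p-\varepsilon x$. □

**Lemma 2.5.** *Let $M_{ij}>0$ for $i,j$ in an interval of integers. Assume that $M_{i,i+1}=M_{i+1,i}$ and $M_{i,j+1}M_{i+1,j}\le M_{ij}M_{i+1,j+1}$ whenever these entries are defined. Then $M_{ij}^2\le M_{ii}M_{jj}$.*

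*Proof.* By transposition we may assume $i<j$. For $i\le l<j$, the hypotheses give

$$\frac{M_{i,l+1}}{M_{il}}\le\frac{M_{l,l+1}}{M_{ll}}\le\Big(\frac{M_{l+1,l+1}}{M_{ll}}\Big)^{1/2}.$$

Multiply these inequalities over $l$. □

## 3. Main results

**Algorithm 3.1** ([3])**.** *Let $t_n>0$ and $\lambda_n\ge0$. Starting from $x_0\in X$, let $x_{n+1}$ be the solution of (1.2).*

**Remark 3.1.** Inclusion (1.2) is the optimality condition for $h+\lambda_ng+t_nf$ minus a linear functional, so it has exactly one solution. Put

$$\mu_n=\lambda_n-t_n,\qquad p_n=J(x_n),\qquad v_n=\nabla g(x_n),\qquad\varphi_n=\Phi(x_n)-\Phi^*.$$

Then (1.2) reads

$$w_{n+1}:=-\frac{\Delta p_n+\mu_n\Delta v_n}{t_n}\in\partial f(x_{n+1})+v_{n+1}=\partial\Phi(x_{n+1}).\tag{3.1}$$

**Proposition 3.1.** *Let $\{x_n\}$ be generated by Algorithm 3.1. Assume (1.3) and $L(t_n-\lambda_n)\le\eta$, where $0\le\eta<c$. Fix $\bar x\in\mathrm{Sol}(P)$ and put $D_n=D_h(\bar x,x_n)$ and $G_n=D_g(\bar x,x_n)$. Then, for $n\ge1$,*

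(i) $t_n(\varphi_n-\varphi_{n+1})\ge\langle\Delta p_n+\mu_n\Delta v_n,\Delta x_n\rangle\ge(c-\eta)\|\Delta x_n\|^2$.

(ii) $D_{n+1}+\lambda_nG_{n+1}+t_n\varphi_{n+1}\le D_n+\mu_nG_n$.

*Proof.* (i). The first inequality is the subgradient inequality for $w_{n+1}$. The second holds because $J+\mu_n\nabla g$ is $(c-\eta)$-strongly monotone.

(ii). By the same monotonicity, $h+\mu_ng$ is convex. Applying (2.1) to it, and using $w_{n+1}-v_{n+1}\in\partial f(x_{n+1})$, we obtain

$$\Delta D_n+\mu_n\Delta G_n\le-t_n\langle w_{n+1},x_{n+1}-\bar x\rangle\le-t_n(\varphi_{n+1}+G_{n+1}).\qquad\square$$

**Proposition 3.2.** *Under the assumptions of Proposition 3.1, suppose that $\sum t_n=\infty$ and*

$$0\le a\le L\max\{\lambda_n-t_n,0\}\le b\quad\text{for all }n.$$

*Then $\Phi(x_n)-\Phi^*=O(T_n^{-\alpha(a,b)})$.*

*Proof.* Since $\{\varphi_n\}$ is nonincreasing, we may assume that it is positive. Let $\alpha=\alpha(a,b)$, let $m,\rho$ be as in Lemma 2.3, and put $V_n=D_n+mG_n/L$. We first bound the growth of $V_n$ by the decay of $\varphi_n$.

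Fix $n\ge1$ and write $s=L\max\{\mu_n,0\}$, $A=\Delta D_n$ and $B=\Delta G_n/L$. Since $\mu_n\le s/L\le\lambda_n$, Proposition 3.1(ii) gives

$$t_n\varphi_{n+1}\le-(A+sB),\qquad\Delta V_n=A+mB\le(m-s)B.\tag{3.2}$$

Suppose that $\Delta V_n>0$. Then $s\ne m$, so $a<b$ and $\rho>0$. Also $\mu_n\ge0$, because $\mu_n<0$ would force $a=m=s=0$. Let

$$R=\max\{\|x_n\|,\|x_{n+1}\|\}+\|\bar x\|/\sqrt c.$$

We have $A=\frac12(\|x_{n+1}\|^2-\|x_n\|^2)-\langle\Delta p_n,\bar x\rangle$, so (2.2) and (1.3) give $A^2\le R^2\langle\Delta p_n,\Delta x_n\rangle$. By (2.1), $L|B|\le R\|\Delta v_n\|$, so Lemma 2.1 gives $sB^2\le R^2\mu_n\langle\Delta v_n,\Delta x_n\rangle$. Combining (3.2), (2.3) and Proposition 3.1(i), we get

$$\varphi_{n+1}\Delta V_n\le\frac{\rho}{t_n}(A^2+sB^2)\le\rho R^2(\varphi_n-\varphi_{n+1}).\tag{3.3}$$

The sequence $\{v_n\}$ is bounded by Lemma 2.1, so (3.2) also gives $\Delta V_n\le CR$. By (2.2),

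$$R\le\sqrt{2V_{n+1}}+C\le\sqrt{2V_n+2CR}+C,$$

and solving this quadratic inequality yields $R\le\sqrt{2V_n}+C$. Now add $(\varphi_n-\varphi_{n+1})\Delta V_n\le CR(\varphi_n-\varphi_{n+1})$ to (3.3) and divide by $\varphi_n$. For a constant $C_1>0$ independent of $n$, we find

$$\Delta V_n\le(\rho R^2+CR)\Big(1-\frac{\varphi_{n+1}}{\varphi_n}\Big)\le\rho\big(\sqrt{2V_n}+C_1\big)^2\ln\frac{\varphi_n}{\varphi_{n+1}}.$$

The resulting bound is trivial when $\Delta V_n\le0$, so it holds for every $n\ge1$.

The function $\Psi(V)=\int_0^V(\sqrt{2u}+C_1)^{-2}du$ is concave, and $\Psi(V)\ge\ln(1+\sqrt{2V}/C_1)-1$. By concavity, $\Psi(V_n)+\rho\ln\varphi_n$ is nonincreasing. Therefore

$$1+\|x_n\|\le C\varphi_n^{-\rho}.\tag{3.4}$$

Next, (1.3) gives $\|\Delta p_n\|\le\|\Delta x_n\|/c$, and $\{\mu_n\}$ is bounded. Hence

$$t_n\varphi_{n+1}\le t_n\langle w_{n+1},x_{n+1}-\bar x\rangle\le C\|\Delta x_n\|\varphi_{n+1}^{-\rho}.$$

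Estimate $\|\Delta x_n\|$ once by (3.4) and once by Proposition 3.1(i). Since $1+2\rho=1/\alpha$, this gives

$$t_n\le C\varphi_{n+1}^{-1/\alpha}\min\Big\{1,\frac{\varphi_n}{\varphi_{n+1}}-1\Big\}\le2C\big(\varphi_{n+1}^{-1/\alpha}-\varphi_n^{-1/\alpha}\big).$$

The last step uses $\min\{1,y-1\}\le2(1-y^{-1/\alpha})$ for $y\ge1$. Summing, we conclude that $T_n\le C\varphi_n^{-1/\alpha}$. □

**Remark 3.2.** If $L|t_n-\lambda_n|\le\eta<c$, we may take $a=0$ and $b=\eta$. The exponent $1/2$ in (1.4) is then replaced by $(1+\eta)^{-1/2}>1/\sqrt2$, with no boundedness assumption.

We turn to the examples. Their orbits move outward along a curve, while the size of $\nabla g(x_n)$ oscillates in step with $\lambda_n$. Both lower bounds come from one construction, whose data we now describe.

Let $t_n>0$, $\lambda_n\ge0$, $\gamma_n\ge0$ and $\sigma_n\in\mathbb R$ be sequences with a common period $N$. Let $d>0$, $\ell>0$ and $0<\delta<1$. For an $N$-periodic sequence $y$, write $\mathrm{av}(y)=T_N^{-1}\sum_{n<N}t_ny_n$. Put

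$$u_n=\frac{\mu_n\gamma_n-\lambda_n\gamma_{n+1}}{t_n}-d,\qquad\beta=\mathrm{av}(u),\qquad\vartheta=(1-2\beta)d-\beta^2.\tag{3.5}$$

We require $\beta>0$ and $\vartheta>0$, so that $\beta<1/2$. Define a periodic sequence by $\kappa_0=0$ and $\Delta\kappa_n=t_n(u_n-\beta)$.

Let $H_0=\mathbb R\oplus L^2(\mathbb R)$, with Hilbert norm $|\cdot|$. Let $U_\tau$ act as the identity on $\mathbb R$ and as the translation $y\mapsto y(\cdot+\tau)$ on $L^2(\mathbb R)$. With $K^2=\vartheta/\delta$, put

$$\psi(s)=(2K^2/\pi)^{1/4}\exp(-K^2s^2),\qquad\hat\psi=\psi-\beta K^{-2}\psi',\qquad E(\tau)=\exp(-K^2\tau^2/2).$$

Then $|\psi'|=K$, $|\hat\psi|^2=1+\beta^2/K^2$, and

$$\langle\psi,U_\tau\psi\rangle=E(\tau),\qquad\langle\psi',U_\tau\psi\rangle=K^2\tau E(\tau),\qquad\langle\hat\psi,U_\tau\psi\rangle=(1-\beta\tau)E(\tau).\tag{3.6}$$

Consider the following vectors of $H_0$:

$$\xi=(\sqrt{1-\delta},\sqrt\delta\,\psi),\qquad\xi'=(0,\sqrt\delta\,\psi'),\qquad\nu=(0,\hat\psi/\sqrt\delta),$$

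$$\xi_n=\big(\zeta_n,\ \sqrt\delta\,[\sigma_n(\beta\psi+\psi')+\ell^{-1}\gamma_n\hat\psi]\big),$$

where the number $\zeta_n$ is determined by $\langle\xi,\xi_n\rangle=\kappa_n$. They satisfy

$$\begin{gathered}|\xi|=\langle\nu,\xi\rangle=1,\qquad\langle\xi,\xi'\rangle=0,\qquad|\xi'|^2=\vartheta,\qquad\langle\nu,\xi'\rangle=-\beta,\\ \langle\nu,\xi_n\rangle=\gamma_n|\hat\psi|^2/\ell,\qquad\langle\xi',\xi_n\rangle=\vartheta\sigma_n-\delta\beta\gamma_n/\ell.\end{gathered}\tag{3.7}$$

Finally, define

$$P_n=t_n\xi'+\Delta\kappa_n(\nu-\xi),\qquad Q_n=t_n\xi'+\Delta\xi_n-\Delta\kappa_n\,\xi.$$

These vectors are orthogonal to $\xi$. They will describe the nonradial increments of $J(x_n)$ and of $x_n$, respectively.

**Proposition 3.3.** *For the data above, suppose that $0<\varepsilon<1$ and*

$$\langle P_i-\varepsilon Q_i,\,Q_j-\varepsilon P_j\rangle>0\quad\text{for all }i,j.\tag{3.8}$$

*Put $\Lambda=(1-\varepsilon)^{-2}+\varepsilon/(\delta(1-\varepsilon^2))$. Then $H=H_0\oplus\ell_2$ has a norm with $\varepsilon|x|^2\le\|x\|^2\le\varepsilon^{-1}|x|^2$ which satisfies (1.3) with $c=\varepsilon^2$. In this space there are a problem (1.1), with $f$ Lipschitz and $\nabla g$ Lipschitz with constant $\ell\Lambda$, and an orbit of Algorithm 3.1 such that*

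$$\|x_n\|\asymp n^\beta,\qquad\Phi(x_n)-\Phi^*\asymp n^{2\beta-1}.$$

*Proof.* Let $S_n=S+T_n$, where $S$ will be taken large, and write $U(s)=U_{\ln s}$. All constants, including those in $O(\cdot)$, are independent of $S$ and of the indices. We use Taylor's formula for maps $s\mapsto s^\gamma U(s)y$, where the $L^2$ component of $y$ is a Schwartz function. The $k$-th derivative of such a map is $O(s^{\gamma-k})$. Choose mutually orthogonal vectors $e_n\in\ell_2$ with $|e_n|=S_n^{\beta-5/4}$.

*Step 1. The function $g$ and the points $x_n$.* For $s>0$, let $\Gamma(s)=s^\beta U(s)\psi$ and $\hat\Gamma(s)=s^{\beta-1}U(s)\hat\psi$. Let $\mathcal C\subset L^2(\mathbb R)$ be the closed convex hull of the curve $\Gamma$. It contains $0$. By (3.6) and the inequality $(1-y)\exp y\le1$,

$$\langle\hat\Gamma(s),\Gamma(s\exp\tau)\rangle=s^{2\beta-1}\exp(\beta\tau)(1-\beta\tau)E(\tau)\le\langle\hat\Gamma(s),\Gamma(s)\rangle.$$

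Thus $\hat\Gamma(s)$ is normal to $\mathcal C$ at $\Gamma(s)$. Let $\Pi x$ be the $L^2$ component of $x\in H$ divided by $\sqrt\delta$, and define

$$g(x)=\frac\ell2\operatorname{dist}(\Pi x,\mathcal C)^2,$$

$$x_n=\Big(\sqrt{1-\delta}\,S_n^\beta+\zeta_nS_n^{\beta-1},\ \ \sqrt\delta\,\big[\Gamma(S_n+\sigma_n)+\ell^{-1}\gamma_n\hat\Gamma(S_n+\sigma_n)\big],\ \ e_n\Big).$$

The projection of $\Pi x_n$ onto $\mathcal C$ is $\Gamma(S_n+\sigma_n)$. Hence $g(x_n)=O(S_n^{2\beta-2})$ and

$$\begin{aligned}x_n&=S_n^\beta U(S_n)(\xi+\xi_n/S_n)+O(S_n^{\beta-2})+e_n,\\ v_n=\nabla g(x_n)&=\gamma_nS_n^{\beta-1}U(S_n)\nu+O(S_n^{\beta-2}).\end{aligned}\tag{3.9}$$

Here, and in Steps 2 and 3, all vector-valued $O$-terms lie in $H_0$.

*Step 2. The dual points.* We define vectors $p_n$, which Step 4 will identify with $J(x_n)$. Let

$$\tilde p_n=S_n^\beta U(S_n)(\xi+\kappa_n\nu/S_n)-e_n,\qquad r_n=S_n^\beta(1+\kappa_n/S_n).$$

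Then

$$\begin{aligned}x_n/r_n&=U(S_n)\big(\xi+(\xi_n-\kappa_n\xi)/S_n\big)+O(S_n^{-2})+e_n/r_n,\\ \tilde p_n/r_n&=U(S_n)\big(\xi+\kappa_n(\nu-\xi)/S_n\big)+O(S_n^{-2})-e_n/r_n.\end{aligned}\tag{3.10}$$

Moreover, $U(S_{n+1})\xi=U(S_n)(\xi+t_n\xi'/S_n)+O(S_n^{-2})$. The vector $\xi$ is orthogonal to $\xi'$, to $\nu-\xi$ and to every $\xi_n-\kappa_n\xi$. Therefore both $\langle\tilde p_n,x_{n+1}\rangle$ and $\langle\tilde p_{n+1},x_n\rangle$ have the form $r_nr_{n+1}(1+O(S_n^{-2}))$. So we can put

$$\chi_n=\prod_{i\ge n}\frac{\langle\tilde p_{i+1},x_i\rangle}{\langle\tilde p_i,x_{i+1}\rangle},\qquad p_n=\chi_n\tilde p_n.$$

We obtain

$$\chi_n=1+O(S_n^{-1}),\qquad\Delta\chi_n=O(S_n^{-2}),\qquad\langle p_n,x_{n+1}\rangle=\langle p_{n+1},x_n\rangle.\tag{3.11}$$

*Step 3. The function $f$.* For (1.2) to hold, the vector

$$y_{n+1}=-(\Delta p_n+\lambda_nv_{n+1}-\mu_nv_n)/t_n$$

must be a subgradient of $f$ at $x_{n+1}$. Up to $O(S_n^{\beta-2})$, the $H_0$ component of $\Delta p_n$ is

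$$t_nS_n^{\beta-1}U(S_n)\big(\beta\xi+\xi'+(u_n-\beta)\nu\big),$$

and $\lambda_nv_{n+1}-\mu_nv_n$ is $-t_n(u_n+d)S_n^{\beta-1}U(S_n)\nu$. Put $\omega=(\beta+d)\nu-\beta\xi-\xi'$ and $y_n^0=S_n^{\beta-1}U(S_n)\omega$. It follows that

$$y_n=y_n^0+O(S_n^{\beta-2})+\frac{\chi_ne_n-\chi_{n-1}e_{n-1}}{t_{n-1}},\qquad n\ge1.\tag{3.12}$$

By (3.6) and the definition of $\vartheta$,

$$\langle\omega,U_\tau\xi\rangle=d\big(1-(1-\beta)\tau\big)E(\tau)-\beta(1-\delta)(1-E(\tau)).\tag{3.13}$$

Set $f_n=\langle y_n^0,x_n\rangle=dS_n^{2\beta-1}(1+O(S_n^{-1}))>0$. We claim that, for large $S$ and distinct $j,n\ge1$,

$$I:=f_j-f_n-\langle y_n,x_j-x_n\rangle=\langle y_j^0-y_n^0,x_j\rangle+\langle y_n-y_n^0,x_n-x_j\rangle>0.\tag{3.14}$$

Write

$$\tau=\ln(S_j/S_n),\qquad\theta=\min\{1,|\tau|\},\qquad Z=S_j^\beta(S_j^{\beta-1}+S_n^{\beta-1}),\qquad x_j^0=S_j^\beta U(S_j)\xi.$$

Since $S_n^{\beta-1}S_j^\beta=S_j^{2\beta-1}\exp((1-\beta)\tau)$, formula (3.13) and $(1-y)\exp y\le1$ give

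$$\langle y_j^0-y_n^0,x_j^0\rangle\ge(1-E(\tau))\big(dS_j^{2\beta-1}+\beta(1-\delta)S_n^{\beta-1}S_j^\beta\big)\ge c_1\theta^2Z$$

for some $c_1>0$. The remaining $H_0$ terms are controlled by

$$|y_j^0-y_n^0|\le C\theta(S_j^{\beta-1}+S_n^{\beta-1}),\qquad|x_j-x_j^0|\le CS_j^{\beta-1},\qquad|x_j-x_n|\le C\theta(S_j^\beta+S_n^\beta).$$

The last bound follows from $|x_i|\le CS_i^\beta$ and $|\Delta x_i|\le CS_i^{\beta-1}$. Note also that $S_n^{2\beta-1}\le Z$, because $0<\beta<1/2$. The $\ell_2$ components contribute at least $\chi_n|e_n|^2/t_{n-1}$ to $I$. Altogether, for some $c_2>0$,

$$I\ge\theta Z\Big(c_1\theta-\frac C{\min\{S_j,S_n\}}\Big)+c_2S_n^{2\beta-5/2}.$$

If the first term is negative, then $\theta\le C/(c_1\min\{S_j,S_n\})<1$. In that case $|\tau|<1$ and the first term is $O(S_n^{2\beta-3})$. The second term dominates it for large $S$, which proves (3.14).

Now define

$$f(x)=\max\Big\{0,\ \sup_{n\ge1}\big[f_n+\langle y_n,x-x_n\rangle\big]\Big\}.$$

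By (3.14), $f(x_n)=f_n$ and $y_n\in\partial f(x_n)$ for $n\ge1$. Since $\{y_n\}$ is bounded, $f$ is Lipschitz. At $\bar x=(1,0,0)$ we have, for large $S$,

$$f_n+\langle y_n,\bar x-x_n\rangle=-\beta\sqrt{1-\delta}\,S_n^{\beta-1}+O(S_n^{2\beta-2})<0.$$

So $f(\bar x)=g(\bar x)=0$. Thus $\bar x\in\mathrm{Sol}(P)$, $\Phi^*=0$ and $\Phi(x_n)\asymp n^{2\beta-1}$.

*Step 4. The norm.* Put

$$q_n=\frac{p_n-\varepsilon x_n}{r_n},\qquad z_n=\frac{x_n-\varepsilon p_n}{(1-\varepsilon^2)r_n},\qquad M_{ij}=\langle q_i,z_j\rangle.$$

By (3.11), $M_{i,i+1}=M_{i+1,i}$. From (3.10) and (3.11) we get

$$q_n=(1-\varepsilon)U(S_n)\xi+O(S^{-1}),\qquad S_n\Delta q_n=U(S_n)(P_n-\varepsilon Q_n)+O(S^{-1/4}),$$

$$z_n=\frac{U(S_n)\xi}{1+\varepsilon}+O(S^{-1}),\qquad S_n\Delta z_n=\frac{U(S_n)(Q_n-\varepsilon P_n)}{1-\varepsilon^2}+O(S^{-1/4}).$$

In particular, with $\tau=\ln(S_j/S_i)$,

$$M_{ij}=\frac{1-\varepsilon}{1+\varepsilon}\big(1-\delta+\delta E(\tau)\big)+O(S^{-1})>0.\tag{3.15}$$

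Since $P_n$ and $Q_n$ are orthogonal to $\xi$, we also have

$$\begin{aligned}S_iS_j(M_{ij}M_{i+1,j+1}-M_{i,j+1}M_{i+1,j})&=S_iS_j\big(M_{ij}\langle\Delta q_i,\Delta z_j\rangle-\langle q_i,\Delta z_j\rangle\langle\Delta q_i,z_j\rangle\big)\\&=\frac{\langle P_i-\varepsilon Q_i,Q_j-\varepsilon P_j\rangle}{(1+\varepsilon)^2}+O(|\tau|+S^{-1/4}).\end{aligned}$$

By (3.8) and periodicity, there is $\tau_0>0$, independent of $S$, such that this is positive whenever $|\tau|\le\tau_0$ and $S$ is large. Lemma 2.5, applied to the indices between $i$ and $j$, gives $M_{ij}^2\le M_{ii}M_{jj}$ when $|\tau|\le\tau_0$. When $|\tau|>\tau_0$, the same inequality follows from (3.15) for large $S$. Furthermore,

$$(1-\varepsilon)^2|\Pi z_n|^2=\Big(\frac{1-\varepsilon}{1+\varepsilon}\Big)^2+O(S^{-1})\le M_{nn}.$$

Consequently, the continuous seminorm

$$\mathcal N(z)=\max\Big\{(1-\varepsilon)|\Pi z|,\ \sup_iM_{ii}^{-1/2}|\langle q_i,z\rangle|\Big\}$$

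satisfies $\mathcal N(z_n)^2=\langle q_n,z_n\rangle$ and $\langle q_n,z\rangle\le\mathcal N(z_n)\mathcal N(z)$ for all $z$. Thus $q_n\in\partial(\frac12\mathcal N^2)(z_n)$.

Equip $H$ with the norm (2.5). By Lemma 2.4 and the homogeneity of $J$, we have $J(x_n)=p_n$. Step 3 now shows that $\{x_n\}$ is an orbit of Algorithm 3.1, and (3.9) gives $\|x_n\|\asymp n^\beta$.

Finally, $|\Pi x|\le(1-\varepsilon)^{-1}\mathcal N(z)+\delta^{-1/2}|x-z|$ for every $z$. The Cauchy–Schwarz inequality and (2.5) give $|\Pi x|^2\le\Lambda\|x\|^2$. Since $I-\mathrm{proj}_{\mathcal C}$ is nonexpansive, $\nabla g=\ell\,\Pi^*(I-\mathrm{proj}_{\mathcal C})\Pi$ is $\ell\Lambda$-Lipschitz from $(H,\|\cdot\|)$ to its dual. □

Our first application shows that the exponent in Proposition 3.2 cannot be increased.

**Proposition 3.4.** *Let $L>0$, $0\le a<b$ and $\alpha(a,b)<\alpha'<1$. For every sufficiently small $t>0$ there exist a periodic sequence $\{\lambda_n\}$ with $a<L(\lambda_n-t)<b$, a renorming of the separable Hilbert space satisfying (1.3) for some $c>0$, and a problem (1.1) in this space, such that Algorithm 3.1 with $t_n\equiv t$ has an orbit with*

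$$\Phi(x_n)-\Phi^*\asymp n^{-\alpha'},\qquad\|x_n\|\asymp n^{(1-\alpha')/2}.$$

*Proof.* Put $\beta=(1-\alpha')/2$. By continuity, choose $a<s_-<s_+<b$ with $\alpha(s_-,s_+)<\alpha'$. Apply Lemma 2.3 to the interval $[s_-,s_+]$. The corresponding $\rho$ satisfies $\alpha'\rho>\beta$.

Let $\pi_\pm>0$ be the weights with $\pi_++\pi_-=1$ and $\sum\pi_\pm B_\pm=0$. Equality in (2.3), together with (2.4), gives

$$\sum\pi_\pm A_\pm=\rho\sum\pi_\pm(A_\pm^2+s_\pm B_\pm^2)=\rho\sum\pi_\pm A_\pm(A_\pm-B_\pm).$$

Hence

$$\alpha'\sum\pi_\pm A_\pm>\beta\sum\pi_\pm A_\pm(A_\pm-B_\pm)>0.\tag{3.16}$$

Perturb $B_-$ slightly, keeping $A_-=-1-s_-B_-$, so that the weights become rational, say $\pi_\pm=N_\pm/N$. Both (2.4) and (3.16) persist. Let $(s_n,A_n,B_n)$ be an $N$-periodic sequence which takes the value $(s_\pm,A_\pm,B_\pm)$ exactly $N_\pm$ times in each period.

Put $d=\beta/\mathrm{av}(A)$, and choose $L'<L$ with $a<Ls_\pm/L'<b$. Since $\mathrm{av}(B)=0$, we can define periodic sequences by

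$$\Delta\gamma_n=L'tdB_n,\qquad\min_n\gamma_n=0,\qquad\mu_n=\frac{s_n}{L'}-\frac{\gamma_{n+1}}{L'dB_n},\qquad\lambda_n=t+\mu_n.$$

As $\gamma_n=O(t)$, we have $a<L\mu_n<b$ for small $t$. In (3.5),

$$u_n=-\mu_n\Delta\gamma_n/t-\gamma_{n+1}-d=-d(s_nB_n+1)=dA_n,$$

so $\mathrm{av}(u)$ is indeed $\beta$.

Let $k_n=d(dA_n-\beta)(A_n-B_n)$. We have $dA_-<\beta<dA_+$, so $k_n>0$ by (2.4). Moreover, (3.16) gives

$$\varsigma:=\vartheta-\mathrm{av}(k)=\alpha'd-d^2\,\mathrm{av}\big(A(A-B)\big)>0.$$

In particular, $\vartheta>0$. Choose $\delta$ so small that

$$\ell:=L'|\hat\psi|^2=L'(1+\beta^2\delta/\vartheta)<L.$$

By (3.7),

$$\langle\nu-\xi,Q_j\rangle=-td(A_j-B_j),\qquad\langle\xi',Q_j\rangle=t\vartheta+\vartheta\Delta\sigma_j-\delta\beta\Delta\gamma_j/\ell.$$

The sequence $k_j+\varsigma-\vartheta$ has mean zero. So we can choose a periodic $\{\sigma_j\}$ for which $\langle\xi',Q_j\rangle=t(k_j+\varsigma)$. Since $P_i=t\xi'+t(dA_i-\beta)(\nu-\xi)$, it follows that

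$$\langle P_i,Q_j\rangle=t^2\big[\varsigma+d^2(A_j-A_i)(A_j-B_j)\big]\ge t^2\varsigma,$$

where the last step uses the signs in (2.4). Thus (3.8) holds for small $\varepsilon$. Also $\Lambda\to1$ as $\varepsilon\to0$, so $\ell\Lambda\le L$ for small $\varepsilon$. Proposition 3.3 completes the proof. □

In Proposition 3.4 the constant $c$ may be small. The next result allows any prescribed $c<1$.

**Proposition 3.5.** *Let $L>0$ and $0<c<1$. Let $t_n>0$ and $\lambda_n\ge0$ be periodic, with $L(t_n-\lambda_n)<c$ for all $n$.*

(i) *Suppose that $\lambda_{n+1}-\lambda_n\le t_{n+1}$ for all $n$. Then, in every space satisfying (1.3), every orbit of Algorithm 3.1 is bounded and $\Phi(x_n)-\Phi^*=o(1/n)$.*

(ii) *Suppose that $\lambda_{n+1}-\lambda_n>t_{n+1}$ for some $n$. Then, for every sufficiently small $\beta>0$, the separable Hilbert space has a norm satisfying (1.3) and $\sqrt c\,|x|^2\le\|x\|^2\le|x|^2/\sqrt c$, in which some problem (1.1) has an orbit with*

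$$\|x_n\|\asymp n^\beta,\qquad\Phi(x_n)-\Phi^*\asymp n^{2\beta-1}.$$

*Proof.* (i). This is a Lyapunov argument in the spirit of [7]. The hypothesis says that $\mu_n\le\lambda_{n-1}$. By Proposition 3.1(ii),

$$D_{n+1}+\lambda_nG_{n+1}+t_n\varphi_{n+1}\le D_n+\lambda_{n-1}G_n.$$

So $\{D_n\}$ is bounded and $\sum t_n\varphi_{n+1}<\infty$. Apply (2.2) and Lemma 2.2.

(ii). Let $N$ be a common period, and choose $k\ge1$ with $\mu_k>\lambda_{k-1}$. Take

$$\varepsilon=\sqrt c,\qquad\delta=\tfrac12,\qquad\ell=L/\Lambda,\qquad\sigma_n=0,\qquad d=\beta.$$

Let $\gamma_n=2\beta T_N/(\mu_k-\lambda_{k-1})$ for $n\equiv k\pmod N$, and $\gamma_n=0$ otherwise. Then (3.5) gives $\mathrm{av}(u)=\beta$ and $\vartheta=\beta-3\beta^2$.

As $\beta\to0$, the norm $|\nu|$ stays bounded, while $\gamma_n$, $\kappa_n$ and $|\xi_n|$ are $O(\beta)$. Hence both $P_n$ and $Q_n$ have the form $t_n\xi'+O(\beta)$, where $|\xi'|^2=\vartheta$. Therefore

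$$\langle P_i-\varepsilon Q_i,Q_j-\varepsilon P_j\rangle=(1-\varepsilon)^2t_it_j\beta+O(\beta^{3/2}).$$

This is positive for small $\beta$, and Proposition 3.3 applies. □

**Remark 3.3.** Given $c<1$, take $t_n\equiv t=c/(4L)$ and let $\lambda_n$ alternate between $t$ and $3t$. Then $L|t_n-\lambda_n|\le c/2$, so all the stated hypotheses of [3, Proposition 3.7] hold. Nevertheless, Proposition 3.5(ii) gives an orbit with $n(\Phi(x_n)-\Phi^*)\to\infty$. Thus the second estimate in (1.4) needs an additional hypothesis, such as boundedness of the iterates.

The restriction $c<1$ cannot be removed. In Hilbert space, moderate oscillations of $\lambda_n$ cannot sustain an oscillation of the gradients.

**Proposition 3.6.** *Let $X$ be a Hilbert space and let $\{x_n\}$ be generated by Algorithm 3.1. Assume that $\sup t_n<\infty$, $\sum t_n=\infty$ and*

$$-1<a\le L(\lambda_n-t_n)\le b,\qquad\sqrt{1+b}-\sqrt{1+a}<2.\tag{3.17}$$

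*Then $\sum\|\nabla g(x_{n+1})-\nabla g(x_n)\|<\infty$, the sequence $\{x_n\}$ converges weakly to a point of $\mathrm{Sol}(P)$, and $\Phi(x_n)-\Phi^*=o(1/T_n)$.*

Condition (3.17) holds if $L|t_n-\lambda_n|\le\eta<1$. It also holds if $0\le L(\lambda_n-t_n)\le b<8$.

*Proof.* *Step 1.* We show that, with $C$ independent of $1\le i<j$,

$$\sum_{n=i}^{j-1}\|\Delta v_n\|\le C\varphi_i^{1/2}S^{5/12},\qquad\text{where }S=T_j-T_i.\tag{3.18}$$

Proposition 3.1(i), with $c=1$, and (3.1) give

$$\sum_{n\ge i}\big(\|\Delta x_n\|^2/t_n+t_n\|w_{n+1}\|^2\big)\le C\varphi_i.\tag{3.19}$$

By the Cauchy–Schwarz inequality,

$$\sum_{n=i}^{l-1}\|\Delta x_n\|\le C\varphi_i^{1/2}(T_l-T_i)^{1/2}\quad\text{for all }l>i.\tag{3.20}$$

This proves (3.18) for $S\le1$, so let $S>1$.

Put $r=S^{2/3}$, and let $\Phi_r$ be the Moreau envelope of $\Phi$ with parameter $r$. Let $z_n=\mathrm{prox}_{r\Phi}(x_n)$ and $q_n=(x_n-z_n)/r$, so that $q_n=\nabla\Phi_r(x_n)\in\partial\Phi(z_n)$. Define the nonnegative quantities

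$$E_n=\Phi(x_n)-\Phi_r(x_n),\qquad F_n=\frac{D_g(z_n,x_n)}{Lr}.$$

Monotonicity of $\partial\Phi$ gives $\langle w_n-q_n,q_n\rangle\ge0$, and so $\|q_n\|\le\|w_n\|$. By the subgradient inequality and the descent lemma,

$$E_n\le r\langle w_n,q_n\rangle-\tfrac r2\|q_n\|^2\le\tfrac r2\|w_n\|^2,\qquad F_n\le\tfrac r2\|w_n\|^2.\tag{3.21}$$

Fix $n\ge i$ and write $A=\Delta x_n/t_n+q_{n+1}$, $B=\Delta v_n/(Lt_n)$ and $s=L\mu_n$. Then $w_{n+1}-q_{n+1}=-A-sB$. Since $\nabla\Phi_r$ is $r^{-1}$-Lipschitz,

$$\Delta E_n\le\langle w_{n+1}-q_{n+1},\Delta x_n\rangle+\frac{\|\Delta x_n\|^2}{2r}\le-t_n\big(\|A\|^2+s\langle A,B\rangle\big)+\frac{\|\Delta x_n\|^2}{2r}.$$

By (2.1) and the convexity of $D_g(\cdot,x_n)$,

$$Lr\,\Delta F_n\le r\langle\Delta v_n,q_{n+1}\rangle+\langle\nabla g(z_{n+1})-v_n,\Delta z_n\rangle.$$

Lemma 2.1 gives $\langle\Delta v_n,q_{n+1}\rangle\le Lt_n(\langle A,B\rangle-\|B\|^2)$. Since $\Phi(z_{n+1})\le\Phi(x_{n+1})$, it also gives $\|\nabla g(z_{n+1})-v_n\|\le C\varphi_i^{1/2}$. Moreover, $\|\Delta z_n\|\le\|\Delta x_n\|\le C\varphi_i^{1/2}$, because the stepsizes are bounded. Hence, for any fixed $k>0$,

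$$\Delta E_n+k^2\Delta F_n\le-t_n\big(\|A\|^2+(s-k^2)\langle A,B\rangle+k^2\|B\|^2\big)+\frac Cr\varphi_i^{1/2}\|\Delta x_n\|.\tag{3.22}$$

By (3.17), we can choose $k>1$ with $\sqrt{1+b}-1<k<\sqrt{1+a}+1$. Then $|s-k^2|<2k$ for all $s\in[a,b]$. So the quadratic form in (3.22) is at least $c_0\|B\|^2$, with $c_0>0$ independent of $n$.

Let $l\le j$ be the first index with $T_l-T_i\ge S^{5/6}$. Then $T_l-T_i\le CS^{5/6}$. By (3.19), some $n_0$ with $i<n_0\le l$ satisfies $\|w_{n_0}\|^2\le C\varphi_iS^{-5/6}$. Summing (3.22) from $n_0$ and using (3.20) and (3.21), we get

$$\sum_{n=n_0}^{j-1}\frac{\|\Delta v_n\|^2}{t_n}\le C\varphi_i\big(rS^{-5/6}+S^{1/2}/r\big)=2C\varphi_iS^{-1/6}.$$

The Cauchy–Schwarz inequality now bounds the part of the sum in (3.18) with $n\ge n_0$, and (3.20) bounds the part with $n<n_0$. This proves (3.18).

*Step 2.* If $\varphi_n=0$, then $\Delta x_n=0$, so we may assume $\varphi_1>0$. Fix $\bar x\in\mathrm{Sol}(P)$ and put $R_n=\|x_n-\bar x\|$. By (3.1),

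$$0\le t_n\varphi_{n+1}\le t_n\langle w_{n+1},x_{n+1}-\bar x\rangle\le R_{n+1}\big(R_n-R_{n+1}+C\|\Delta v_n\|\big).$$

In particular, $R_{n+1}\le R_n+C\|\Delta v_n\|$. Fix $N$ and let $\Sigma=\sum_{n=1}^{N-1}\|\Delta v_n\|$. Then $R_n\le C(1+\Sigma)$ for $1\le n\le N$, and

$$\sum_{n=1}^{N-1}t_n\varphi_{n+1}\le C(1+\Sigma)^2.\tag{3.23}$$

For $m\ge0$, consider the block of consecutive indices

$$I_m=\{1\le n<N:\ 2^{-m-1}\varphi_1<\varphi_n\le2^{-m}\varphi_1\}.$$

Every $n\in I_m$, except possibly the last, has $\varphi_{n+1}>2^{-m-1}\varphi_1$. So (3.23) and the boundedness of the stepsizes give $\sum_{n\in I_m}t_n\le C2^m(1+\Sigma)^2$. Applying (3.18) to each block, we obtain

$$\Sigma\le C(1+\Sigma)^{5/6}\sum_{m\ge0}2^{-m/12}.$$

Thus $\Sigma$ is bounded independently of $N$, that is, $\sum\|\Delta v_n\|<\infty$.

By (3.23) and Lemma 2.2, $\varphi_n=o(1/T_n)$. Hence every weak cluster point of $\{x_n\}$ lies in $\mathrm{Sol}(P)$. Also $\|x_n-\bar x\|$ converges for every $\bar x\in\mathrm{Sol}(P)$. These two properties imply weak convergence, by Opial's lemma (see [10]). □

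**Remark 3.4.** The exponent $\alpha(a,b)$ is optimal when $c$ is allowed to vary. We have not determined the optimal exponent for a fixed $c<1$, nor whether the constant $2$ in (3.17) can be increased. All our examples are infinite-dimensional.

## 4. Numerical illustration

Let $L=1$ and $t_n=1/4$, and let $\lambda_n$ alternate between $1/4$ and $3/4$, so that $a=0$ and $b=1/2$. By Proposition 3.2, the error is $O(n^{-\sqrt{2/3}})$ in every space satisfying (1.3). By Proposition 3.6, it is $o(1/n)$ in Hilbert space. By Proposition 3.5, there is a space with $c=0.999$ in which some orbit tends to infinity and its error is not $O(1/n)$.

Table 1 lists values of formula (1.5). Every column satisfies (3.17). So, with a constant stepsize, the rate in Hilbert space is $o(1/n)$ in each case, and the loss in the exponent is due to the non-Euclidean norm.

**Table 1.** The optimal exponent over all spaces satisfying (1.3), for $a\le L(\lambda_n-t_n)\le b$.

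| $(a,b)$ | $(0,1/2)$ | $(0,1)$ | $(0,3)$ | $(0,7)$ | $(1,3)$ | $(1,7)$ |
|---|---|---|---|---|---|---|
| $\alpha(a,b)$ | 0.8165 | 0.7071 | 0.5000 | 0.3536 | 0.9121 | 0.7384 |
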